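# Random versus tuned hidden nodes: a sharp quadratic law for extreme learning machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Chen [Convex incremental extreme learning machine, Neurocomputing 70 (2007) 3056–3062] showed that the hidden nodes of a generalized single-hidden-layer feedforward network (SLFN) may be drawn at random instead of tuned, provided that network size is of no concern. This paper determines what the replacement costs in size. Suppose that $m$ tuned nodes, of any type and with unrestricted weights, approximate every function in a Hilbert ball within $\varepsilon$. Let $P_m$ be the pseudo-dimension of the $m$-node networks. We prove that $O(mP_m)$ target-independent nodes achieve error $(1+\delta)\varepsilon$ on the whole ball, with a constant depending only on $\delta$. Independent random nodes from a suitable continuous distribution need one more logarithmic factor. For ReLU and threshold nodes in dimension $d\ge2$ we prove matching lower bounds: the worst-case size is $\Theta(m^2d\log m)$ for fixed nodes and, in each fixed dimension, $\Theta(m^2\log^2m)$ for random nodes. For these nodes, a tuned convergence exponent $r$ becomes $r/2$ on Hilbert balls and $r(2r-1)/(4r-1)$ on general convex classes with $r>1/2$. Both exponents are optimal. At Barron's exponent $r=1/2$, a convex class need not retain any polynomial rate.

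*Keywords:* Extreme learning machine; Generalized feedforward networks; Random hidden nodes; Network size; Convergence rate

## 1. Introduction

An SLFN with $m$ hidden nodes computes a function

$$h(\mathbf x)=\sum_{i=1}^m\beta_iG(\mathbf x,\theta_i),\qquad \mathbf x\in\mathbf R^d,\tag{1}$$

where $\theta_i$ is the parameter of the $i$th node and $\beta_i\in\mathbf R$ is its output weight. With $\theta=(\mathbf a,b)$, the usual choices are the following.

1. *Additive nodes*, $G=g(\mathbf a\cdot\mathbf x+b)$. Examples are the sigmoid, the ReLU $g(t)=\max(t,0)$ and the threshold $g(t)=1_{t>0}$.
2. *Radial basis function (RBF) nodes*, $G=g(b\|\mathbf x-\mathbf a\|)$. The main example is the Gaussian.

An extreme learning machine draws the $\theta_i$ at random and computes only the $\beta_i$. Following [8], Huang and Chen [7] formulated a principle for general $G$: when tuned nodes give universal approximation, so do random nodes. Their Remark 4 attaches the proviso that network size be disregarded. How many random nodes does it take to do the work of $m$ tuned ones?

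Existing answers point in two directions. Barron [2] exhibited a convex class on which tuned nodes converge as $m^{-1/2}$, while no $n$ fixed functions converge faster than $n^{-1/d}$. Further separations appear in [16,18]. On the other hand, Liu, Mao and Xu [13], Fu and Wang [5], and Li, Mao and Xu [11] obtained optimal Sobolev rates, up to logarithms, with random ReLU$^k$, sigmoidal and analytic nodes. Hsu et al. [6] determined the necessary number of random ReLUs for Lipschitz and Sobolev targets up to polynomial factors, and Bach [1] treated the kernel space generated by the nodes themselves. These positive results rely on an explicit representation of particular targets by particular nodes.

This paper starts, as [7] does, from the bare assumption that tuned nodes work. We show that an essentially quadratic increase in size then suffices on every Hilbert ball, for every input distribution and every node type whose network complexity grows nearly linearly. We also show that the quadratic increase is necessary, already for ReLU networks in the plane, and we find the optimal transfer of rates for general convex classes. To our knowledge, neither the general upper bound nor the quadratic lower bound was known.

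## 2. Proposed transfer from tuned to random nodes

Let $\mu$ be a probability measure on $X\subset\mathbf R^d$ and let $H=L^2(\mu)$. Parameters range over an open set $\Theta$ in a Euclidean space, and $g_\theta=G(\cdot,\theta)$. Our standing assumption is that $\theta\mapsto g_\theta$ is continuous into $H$. For bounded $X$ this holds for sigmoid, ReLU and Gaussian nodes. It holds for threshold nodes if $\mu$ has a density and $\theta=0$ is excluded. The letters $C,c$ denote positive constants, which are absolute unless a dependence is indicated.

**Definition 2.1.** Let $\mathcal N_m$ be the set of networks (1). For $K\subset H$ and $V\subset H$, put $e(K,V)=\sup_{f\in K}\operatorname{dist}(f,V)$. The *tuned error* and the *fixed-node error* are

$$\sigma_m(K)=e(K,\mathcal N_m),\qquad \tau_n(K)=\inf_{\theta_1,\dots,\theta_n}e\big(K,\operatorname{span}\{g_{\theta_1},\dots,g_{\theta_n}\}\big).$$

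We write $V_n$ for the span of the first $n$ nodes of an independent, identically distributed sequence. Thus $e(K,V_n)\ge\tau_n(K)$ is the worst error on $K$ of an extreme learning machine with least-squares output weights.

**Definition 2.2.** A *Hilbert ball* is the image of the closed unit ball of a Hilbert space under a bounded linear map $S$ into $H$. Examples are $L^2$-Sobolev balls, whether isotropic, mixed or weighted, and the unit ball of any reproducing kernel Hilbert space that maps boundedly into $H$.

**Definition 2.3.** The *pseudo-dimension* $P_m$ is the VC dimension of the sets $\{(\mathbf x,t):t<h(\mathbf x)\}$, $h\in\mathcal N_m$. We assume $1\le P_m<\infty$.

**Remark 1.** For ReLU and threshold nodes,

$$P_m\le Cmd\log(2m).\tag{2}$$

Indeed, by Sauer's lemma, each node has at most $(es/(d+1))^{d+1}$ activation patterns on $s\ge m(d+1)$ points. Once these patterns are fixed, the outputs lie in a linear space of dimension at most $m(d+1)$. A second use of Sauer's lemma shows that shattering requires $2^s\le(es/(d+1))^{2m(d+1)}$, which gives (2). For sigmoid and Gaussian nodes, $P_m$ is polynomial in $m$ and $d$ [10]; see also Remark 3.

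In this notation, the qualitative principle reads as follows.

**Theorem 2.1** ([7, Theorem 2.3]). *If the nodes span a dense subspace of $H$ and the sampling density is positive on $\Theta$, then $\operatorname{dist}(f,V_n)\to0$ almost surely for every $f\in H$.*

We have added positivity to the statement in [7]. Some support condition is needed, since a continuous distribution may produce only ReLU nodes that vanish on $X$.

Our quantitative version uses a standard covering estimate. For a measurable $F\ge0$ in $H$, write $[h]_F=\max(-F,\min(h,F))$. This clipping is 1-Lipschitz on $H$ and does not increase pseudo-dimension. Hence [17, Theorem 2.6.7] gives the following.

**Lemma 2.1.** *For $0<\gamma<\|F\|$, the set $\{[h]_F:h\in\mathcal N_m\}$ is covered by at most $(C_0\|F\|/\gamma)^{2P_m}$ balls of radius $\gamma$, where $C_0$ is absolute.*

**Theorem 2.2.** *Let $K$ be a Hilbert ball with $\sigma_m(K)<\varepsilon$, and let $0<\delta\le1$. Put $N=\lceil C\delta^{-4}mP_m\rceil$. Then*

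$$\tau_N(K)<(1+\delta)\varepsilon.$$

*Moreover, there is a positive sampling density on $\Theta$ such that, for all $0<\eta<1$ and $n\ge2N\log(N/\eta)$,*

$$\Pr\{e(K,V_n)<(1+\delta)\varepsilon\}\ge1-\eta.$$

**Proof.** We show in turn that (a) $K$ has few long axes, (b) the span of a few tuned networks approximates all of $K$, and (c) their nodes can be sampled. Put $A=SS^*$ and $t=(1+\delta/2)\varepsilon$.

(a) Let $L$ be a subspace of finite dimension $k\ge1$ in the spectral subspace of $A$ for $(t^2,\infty)$. Every $f\in L$ equals $S(S^*A^{-1}f)$, and $\|S^*A^{-1}f\|\le\|f\|/t$. So $K$ contains the ball of radius $t$ in $L$.

Choose an orthonormal basis $\phi_1,\dots,\phi_k$ of $L$ and set

$$\kappa=\Big(\frac1k\sum_i\phi_i^2\Big)^{1/2},\qquad \gamma=\frac{\delta\varepsilon}8,\qquad F=\frac{\sqrt6\,t^2}{\gamma}\,\kappa .$$

Note that $\|\kappa\|=1$. If $f$ is uniform in that ball, then $\mathbf Ef(\mathbf x)^4\le3t^4\kappa(\mathbf x)^4$. Also $(|f|-F)_+^2\le f^4/F^2$ where $F>0$, and $f=0$ elsewhere. Therefore

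$$\mathbf E\|f-[f]_F\|^2\le\gamma^2/2.$$

Thus $\|f-[f]_F\|\le\gamma$ on at least half of the ball. Each such $f$ lies within $\varepsilon+\gamma$ of $[h]_F$ for some $h\in\mathcal N_m$. By Lemma 2.1, this half is covered by $(C/\delta^2)^{2P_m}$ balls of radius $\varepsilon+2\gamma$. Comparing volumes in $L$ gives

$$\frac12\Big(\frac{1+\delta/2}{1+\delta/4}\Big)^k\le(C/\delta^2)^{2P_m},\qquad\text{so}\qquad k\le C\delta^{-2}P_m.\tag{3}$$

The whole spectral subspace therefore has a finite dimension satisfying (3). From now on, $k$ denotes that dimension and the $\phi_i$ are orthonormal eigenvectors with eigenvalues $\lambda_i>t^2$.

(b) For a finite-dimensional subspace $V\subset H$, let $Q_V$ be the projection onto $V^\perp$. Then $e(K,V)^2=\|Q_VAQ_V\|$. Define

$$B_V=(Q_VAQ_V-t^2I)_+,\qquad \Phi(V)=\operatorname{tr}B_V .$$

By the min–max principle, $B_V$ has rank at most $k$.

Suppose $V\subset V'$. Orthonormal eigenvectors $z_i$ of $B_{V'}$ with positive eigenvalues lie in $V'^\perp\subset V^\perp$. Hence

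$$\Phi(V')=\sum_i\big(\langle Az_i,z_i\rangle-t^2\big)\le\sum_i\langle B_Vz_i,z_i\rangle\le\operatorname{tr}(Q_{V'}B_V).\tag{4}$$

Each $\sqrt{\lambda_i}\phi_i$ belongs to $K$. Choose a network in $\mathcal N_m$ within $\varepsilon$ of each, and start with the span $V$ of these $k$ networks. Applying (4) to $\{0\}\subset V$ yields

$$\Phi(V)\le\sum_i\lambda_i\|Q_V\phi_i\|^2\le k\varepsilon^2.\tag{5}$$

Suppose that the current $V$ has $\lambda:=e(K,V)^2\ge(1+\delta)^2\varepsilon^2$. Then $\lambda$ is an eigenvalue of $Q_VAQ_V$, with a unit eigenvector $z\perp V$. The function $f=Az/\sqrt\lambda$ lies in $K$, and $Q_Vf=\sqrt\lambda z$. Choose $h\in\mathcal N_m$ with $\|f-h\|<\varepsilon$.

Since $\|Q_Vh-\sqrt\lambda z\|<\varepsilon$, the unit vector $y=Q_Vh/\|Q_Vh\|$ is well defined and satisfies

$$\langle y,z\rangle^2\ge1-\varepsilon^2/\lambda\ge\delta/2.$$

For $V'=V+\mathbf Rh$, inequality (4) now gives

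$$\Phi(V)-\Phi(V')\ge\langle B_Vy,y\rangle\ge(\lambda-t^2)\langle y,z\rangle^2\ge\delta^2\varepsilon^2/2.$$

By (5), this step can occur at most $2k/\delta^2$ times. We end with at most $3k/\delta^2$ networks whose span has error less than $(1+\delta)\varepsilon$. By (3), they contain at most $N$ nodes in total.

(c) Discard nodes until those that remain are linearly independent and have the same span. The projection onto their span is then continuous, in operator norm, under small changes of the parameters. Since $K$ is bounded, these parameters have disjoint neighborhoods $U_i$ such that any choice of one node from each $U_i$ keeps the error below $(1+\delta)\varepsilon$.

Take a positive density giving each $U_i$ mass at least $1/(2N)$. The probability that $n$ draws miss some $U_i$ is at most $Ne^{-n/(2N)}\le\eta$. □

The construction can be summarized as follows.

**Algorithm (pooled sampling).** Given $K$, $m$, $\varepsilon$ and $\delta$:

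- *Step 1. Initialization.* Tune an $m$-node network to each semi-axis of $K$ longer than $(1+\delta/2)\varepsilon$. Let $V$ be their span.
- *Step 2. Pooling.* While $e(K,V)\ge(1+\delta)\varepsilon$, tune a network to a worst-approximated member of $K$ and add it to $V$.
- *Step 3. Sampling.* Draw hidden nodes from a density with half its mass near the pooled parameters.

All three steps precede the choice of a target. Only the output weights depend on it.

**Remark 2.** One distribution can serve all accuracies at once, and a weaker transfer holds for every convex class.

**Theorem 2.3.** *Suppose $P_m\le m^{1+o(1)}$ and $\sigma_m(K)\le m^{-r+o(1)}$. Put*

$$\rho=\begin{cases}r/2,&\text{if $K$ is a Hilbert ball and $r>0$},\\[4pt] \dfrac{r(2r-1)}{4r-1},&\text{if $K$ is only bounded and convex, and $r>1/2$}.\end{cases}\tag{6}$$

*There is a single positive sampling density for which $e(K,V_n)\le n^{-\rho+o(1)}$ almost surely.*

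**Proof.** We first show that, as $\varepsilon\to0$, some $\varepsilon^{-1/\rho-o(1)}$ fixed nodes have error at most $4\varepsilon$. For Hilbert balls this follows from Theorem 2.2. Steps (a) and (b) treat a convex $K$ whose members have norm at most $R$.

(a) Given $l$, put $\gamma=\sigma_l(K)+l^{-r}$. Choose a positive integer $k\le l^{1+o(1)}$ with

$$2^k>(C_0R\sqrt{k+1}/\gamma)^{2P_l}.$$

We claim that some subspace $W$ of dimension at most $k$ has $e(K,W)\le t:=17\sqrt k\,\gamma$.

Otherwise, we can choose $f_0,\dots,f_k\in K$, each at distance more than $t$ from the span of its predecessors. Their simplex lies in $K$ and has $k$-dimensional volume greater than $t^k/k!\ge(t/k)^k$. Its members are bounded pointwise by $F=(\sum_jf_j^2)^{1/2}$, and $\gamma<\|F\|\le R\sqrt{k+1}$. By Lemma 2.1, fewer than $2^k$ balls of radius $2\gamma$ cover it. Hence

$$(t/k)^k<(4\gamma)^k(2\pi e/k)^{k/2},$$

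which contradicts $4\sqrt{2\pi e}<17$.

Since $t\le l^{1/2-r+o(1)}$, we obtain $e(K,W)\le\varepsilon$ with $\dim W\le\varepsilon^{-2/(2r-1)-o(1)}$.

(b) Choose $m\le\varepsilon^{-1/r-o(1)}$ with $\sigma_m(K)<\varepsilon$. For a subspace $V$, define a quadratic form on $W$ by

$$q_V(w)=\varepsilon^2\|w\|^2/R^2+\operatorname{dist}(w,V)^2.$$

Start from $V=\{0\}$. If some $f\in K$ has $\operatorname{dist}(f,V)>4\varepsilon$, enlarge $V$ to $V'$ by adding a network in $\mathcal N_m$ within $\varepsilon$ of $f$. The projection $w$ of $f$ onto $W$ satisfies

$$\|w\|\le R,\qquad \operatorname{dist}(w,V)>3\varepsilon,\qquad \operatorname{dist}(w,V')<2\varepsilon.$$

Thus $q_{V'}(w)\le q_V(w)/2$. As $q_{V'}\le q_V$ everywhere, the determinant of the form falls by at least a factor of two. Its eigenvalues always lie between $\varepsilon^2/R^2$ and $1+\varepsilon^2/R^2$, so there are at most $(\dim W)\log_2(1+R^2/\varepsilon^2)$ steps. Each uses $m$ nodes, and $1/r+2/(2r-1)=1/\rho$.

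(c) For $j\ge1$, take $N_j=2^{j/\rho+o(j)}$ nodes with error less than $5\cdot2^{-j}$. Let $\nu_j$ be the corresponding density from step (c) of Theorem 2.2, and sample from $\sum_j\nu_j/(j(j+1))$. After

$$n_j=\lceil2j(j+1)N_j\log(j^2N_j)\rceil=2^{j/\rho+o(j)}$$

draws, the error exceeds $5\cdot2^{-j}$ with probability at most $j^{-2}$. The Borel–Cantelli lemma and the monotonicity of $e(K,V_n)$ give the result. □

**Remark 3.** Pseudo-dimension is used only to count covering balls. If the tuned networks come from a subclass covered by $e^P$ balls of radius $\delta\varepsilon/4$, with $P\ge1$, then Theorem 2.2 holds with $P$ in place of $P_m$. For sigmoid or Gaussian networks on $[0,1]^d$ with all parameters and weights bounded by $M\ge2$, a parameter grid gives $P=O(md\log(mdM/(\delta\varepsilon)))$ for $\varepsilon\le1$. The size bound is again quadratic in $m$ up to logarithms.

**Remark 4.** The sampling density depends on the class $K$, and it must. Fix $n$, and take $3n$ linearly independent nodes. For small $\varepsilon$, an $n$-dimensional space lies within $2\varepsilon$ of at most $n$ of them. Under any given distribution, one of these nodes $g$ is therefore approximated within $2\varepsilon$ with probability at most $1/3$. Yet the segment $[-1,1]g$ is a Hilbert ball with $\sigma_1=0$.

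**Remark 5.** Several ingredients have earlier sources. Maiorov and Ratsaby [14] used pseudo-dimension to limit nonlinear approximation of Sobolev balls. Selecting worst-approximated targets is the greedy method for reduced bases [3], and Li and Siegel [12] relate that method to entropy through volumes. Here the approximating space must be spanned by actual hidden nodes, and each selected direction costs $m$ of them. For the special Sobolev settings of [5,11,13] this extra factor can be avoided. The next section shows that in general it cannot.

## 3. Performance limits

In this section $d\ge2$, $X=[0,1]^d$, and the nodes are either all ReLU or all threshold nodes. Parameters $\theta\in\mathbf R^{d+1}\setminus\{0\}$ and output weights are unrestricted. Table 1 combines (2) and Theorems 2.2–2.3 with the two theorems below.

**Table 1.** Worst case over target classes and input densities.

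| Class and quantity | Tuned nodes | Fixed nodes | Random nodes |
|---|---|---|---|
| Hilbert ball, size | $m$ | $\Theta(m^2d\log m)$ | $\Theta(m^2\log^2m)$ for fixed $d$ |
| Hilbert ball, exponent | $r>0$ | $r/2$ | $r/2$ |
| Convex class, exponent | $r>1/2$ | $\frac{r(2r-1)}{4r-1}$ | $\frac{r(2r-1)}{4r-1}$ |
| Convex class, exponent | $r\le1/2$ | $0$ | $0$ |

**Theorem 3.1.** *For each $0<\varepsilon<1/2$ there are $c_\varepsilon>0$ and $m_\varepsilon$ with the following property. For all $d\ge2$ and $m\ge m_\varepsilon$, there are an input density on $X$ and a Hilbert ball $K$ with $\sigma_m(K)\le\varepsilon$ such that:*

1. *$\tau_n(K)\ge1/2$ whenever $n\le c_\varepsilon m^2d\log m$;*
2. *for every sampling distribution, $\Pr\{e(K,V_n)\ge1/2\}\ge9/10$ whenever $n\le c_\varepsilon m^2\log^2m$.*

**Theorem 3.2.** *In each case of (6), there are an input density on $X$ and a class $K$ of the stated kind with*

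$$\sigma_m(K)\le m^{-r+o(1)},\qquad \tau_n(K)\ge c_rn^{-\rho}.$$

*There are also an input density and a bounded convex class with $\sigma_m(K)\le m^{-1/2+o(1)}$ and $\tau_n(K)\ge n^{-o(1)}$.*

The idea is to design inputs on which nodes are useful only in large groups. A tuned network selects the few groups it needs. A fixed hidden layer must pay for a whole group for each dimension of the target space.

Let $T\subset\mathbf R^d$ be finite. A *section* is the zero set in $T$ of an affine function. The empty set, $T$ itself and all singletons are sections. An *$s$-pattern* is a sum of $s$ indicators of sections, viewed as a vector in the Euclidean space $\mathbf R^T$.

**Lemma 3.1.** *Let $T$, positive integers $s,n_0$ and a nondegenerate closed interval $J\subset[0,1]$ be given. There are an absolutely continuous probability measure $\mu$ on $J\times[0,1]^{d-1}$, an isometric copy of $\mathbf R^T$ in $L^2(\mu)$, and finitely many disjoint open parameter sets, divided into groups of $s$, with these properties.*

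*(i) Each $s$-pattern equals, $\mu$-almost everywhere, a network with at most $8s$ nodes that vanishes on $X\setminus(J\times[0,1]^{d-1})$.*

*(ii) Let $V$ be spanned by $n\le n_0$ nodes. Call a group complete if each of its sets contains one of their parameters, and let $D$ count the complete groups. There is a subspace $W\subset\mathbf R^T$ such that*

$$\dim W\le\min\{n/s,\,(d+1)D\},\qquad \operatorname{dist}(f,V)\ge\tfrac12\operatorname{dist}(f,W)\quad(f\in\mathbf R^T).\tag{7}$$

**Proof.** We work in $\mathbf R^d$ and rescale at the end. We repeatedly use the fact that finitely many nonconstant affine functions can be made simultaneously as large in absolute value as desired.

(a) *Construction.* For an affine function $p$, call $\{|p|\le2\}$ its *slab* and $\{|p|<1\}$ its *core*. For each tuple $\alpha=(E_1,\dots,E_s)$ of sections, put $w_\alpha=\sum_i1_{E_i}$. Assign to $\alpha$ its own $s$ affine functions $p_v$, called *ribs*. The $i$th rib satisfies $|p_v|<1$ on $E_i$ and $|p_v|>2$ on $T\setminus E_i$. Assign to $\alpha$ one more affine function, its *spine*.

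These conditions are open. We may therefore assume that all gradients have nonzero first coordinate, and that their projections onto the plane $\Pi$ of the first two coordinates are pairwise linearly independent.

The constant terms of the spines are still free. The cores of a rib $v$ and its spine $u$ intersect $\Pi$ in a common parallelogram of fixed shape. Changing the constant term of $p_u$ moves its center along the line $p_v=0$ in $\Pi$. The value at that center of any third function $p_{v'}$ is thus a nonconstant affine function of the free constants. Choose the constants so that no such parallelogram meets a third slab and no spine slab meets $T$.

Let $Z$ consist of the points that lie in no slab, together with the points that lie in the cores of a rib and its spine but in no third slab. This set is open.

Choose small disjoint balls $Y_x$ of equal radius around the points $x\in T$. For each slab, $Y_x$ is to lie either inside its core or outside the slab. These balls miss $Z$, since they miss the spine slabs and lie in the core of any rib for the section $T$.

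Four ReLU nodes, or two threshold nodes, produce a function $\psi$ of one variable equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. If $u$ is the spine of $\alpha$, the network

$$h_\alpha=\sum_{v\text{ rib of }\alpha}\psi(p_v)-\psi(p_u)\tag{8}$$

has at most $8s$ nodes. It vanishes on $Z$ and equals $w_\alpha(x)$ on $Y_x$.

Normalize node parameters to the unit sphere, which does not change spans. For each rib $v$, the parameters whose hyperplane $\{\mathbf a\cdot\mathbf x+b=0\}$, with $\mathbf a\ne0$, lies in its slab form a compact set. These sets are disjoint. Choose disjoint open neighborhoods $O_v$ of them, extend these to cones, and group them by $\alpha$.

(b) *Exact rigidity.* Fix parameters $\theta_1,\dots,\theta_n$. Let $\chi_i$ be the indicator of $\mathbf a_i\cdot\mathbf x+b_i>0$, and consider

$$F=\sum_i\chi_i\ell_i,\qquad \ell_i\text{ arbitrary affine functions}.\tag{9}$$

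For each rib or spine $v$, let $I_v$ be the set of indices whose hyperplanes lie in slab $v$. These sets are disjoint. For $i\in I_v$, let $\chi_i^-$ be the constant value of $\chi_i$ on $\{p_v<-2\}$. Choose a point $y_v$ in the core of $v$ on none of the hyperplanes, and put

$$F_v=\sum_{i\in I_v}(\chi_i-\chi_i^-)\ell_i,\qquad \Lambda_v=\sum_{i\in I_v}(\chi_i(y_v)-\chi_i^-)\ell_i .$$

Let $v(\alpha)$ be a rib of $\alpha$ minimizing $|I_v|$. We claim that if $F=0$ almost everywhere on $Z$, then

$$F=\sum_\alpha w_\alpha(x)\Lambda_{v(\alpha)}\quad\text{almost everywhere on each }Y_x.\tag{10}$$

Collect the terms of (9) having a given hyperplane $\pi$. Their sum is affine on each side of $\pi$. If $\pi$ meets $Z$, look near a point of $\pi\cap Z$ on no other hyperplane. Since $F$ vanishes there, the two affine pieces agree, and the collected sum is globally affine almost everywhere. Terms with $\mathbf a_i=0$ are also globally affine.

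Every hyperplane contained in no slab has a point outside all slabs, so it meets $Z$. Every hyperplane contained in a core crosses one of the parallelograms, so it too meets $Z$. Consequently, almost everywhere,

$$F=\ell_0+\sum_vF_v$$

for some affine $\ell_0$, and $F_v=\Lambda_v$ on the core of $v$.

By definition, $F_v$ vanishes on $\{p_v<-2\}$ and is affine on $\{p_v>2\}$. Take a ball that reaches both sides of slab $v$ and meets no other slab. In this ball $F-F_v$ is affine and vanishes on the first side, so it vanishes throughout. Hence $F_v$ vanishes on the second side too. Evaluating outside all slabs now gives $\ell_0=0$.

Finally, on the nonempty open part of $Z$ belonging to a rib $v$ and its spine $u$, we have $\Lambda_v+\Lambda_u=0$. All ribs of one tuple therefore have the same affine function $\Lambda_v$. This proves (10).

(c) *Uniform approximate rigidity.* Identify $f\in\mathbf R^T$ with the function equal to $f(x)$ on $Y_x$ and zero elsewhere. Let $\mu_M$ put uniform mass one on each $Y_x$ and have density $M$ on $Z\cap[-M,M]^d$. The identification is isometric for every $M$.

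Keep the parameters from (b). Choose compact sets $Y_x'\subset Y_x$ of at least half the volume that avoid their hyperplanes. Choose a compact $Z'\subset Z$ that avoids these hyperplanes and contains a ball in every open cell of their arrangement that meets $Z$. A function (9) that vanishes on $Z'$ then vanishes almost everywhere on $Z$.

Let $\mathcal AF\in\mathbf R^T$ list the averages of $F$ over the sets $Y_x'$. Let $\mathcal R(\ell)$ list the averages of the right side of (10). By (b), the linear map $(\ell_i)\mapsto\mathcal AF-\mathcal R(\ell)$ vanishes whenever $F$ vanishes almost everywhere on $Z'$. Its domain is finite-dimensional, so

$$\|\mathcal AF-\mathcal R(\ell)\|\le C_*\|F\|_{L^2(Z',d\mathbf x)}\tag{11}$$

for a constant $C_*$ that does not depend on $(\ell_i)$ or $M$.

Now let $(\theta_i')$ be sufficiently close to $(\theta_i)$. Its indicators agree with the $\chi_i$ on $Z'\cup\bigcup_xY_x'$, and $\theta_i'\in O_v$ whenever $i\in I_v$ for a rib $v$. On that compact set, any network $h=\sum_i\beta_ig_{\theta_i'}$ has the form (9). Here $\ell_i=\beta_i(\mathbf a_i'\cdot\mathbf x+b_i')$ for ReLU nodes and $\ell_i=\beta_i$ for threshold nodes.

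As the $\beta_i$ vary, each $\Lambda_v$ ranges over a space of dimension at most $\min\{|I_v|,d+1\}$. So $\mathcal R(\ell)$ ranges over a space $W$ with

$$\dim W\le\sum_\alpha\min\{|I_{v(\alpha)}|,d+1\}\le\min\{n/s,(d+1)D\}.$$

If $Z'\subset[-M,M]^d$, Jensen's inequality and (11) give

$$\operatorname{dist}(f,W)\le\|f-\mathcal Ah\|+C_*\|h\|_{L^2(Z',d\mathbf x)}\le\big(\sqrt2+C_*/\sqrt M\big)\|f-h\|_{L^2(\mu_M)}.$$

Thus (7) holds throughout a neighborhood of $(\theta_i)$ for all large $M$. Products of spheres are compact, so one $M$ works for all parameters and all $n\le n_0$.

(d) *Rescaling.* Enlarge $M$ so that $[-M,M]^d$ contains every $Y_x$. All gradients have nonzero first coordinate, so the slabs meet $\mathbf R\times[-M,M]^{d-1}$ in a bounded set. Choose $M'\ge M$ such that $[-M',M']\times[-M,M]^{d-1}$ contains this set, and map that box coordinatewise onto $J\times[0,1]^{d-1}$. Normalize the measure and rescale the copy of $\mathbf R^T$. Property (ii) is preserved, and (8) gives (i). □

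The next lemma supplies the factor $d\log m$ in Theorem 3.1. A related logarithmic gain for classification is due to Sakurai [15].

**Lemma 3.2.** *For $0<\varepsilon<1/2$ there is an integer $a=a(\varepsilon)$ with the following property. For all $s\ge C_\varepsilon$ and $d\ge2$, there are a finite $T\subset\mathbf R^d$ and a subspace $L\subset\mathbf R^T$ with $\dim L\ge c_\varepsilon sd\log s$, such that every $f\in L$ is within $\varepsilon\|f\|$ of a linear combination of $a$ $s$-patterns.*

**Proof.** (a) *Gaussian vectors.* Divide $\mathbf R$ into $a\ge2$ intervals of equal standard Gaussian probability, called *colors*, with conditional means $\zeta_1,\dots,\zeta_a$. For a standard Gaussian $\xi$, let $\hat\xi$ be the mean of its color. Choose $a$ so large that

$$\mathbf E(\xi-\hat\xi)^2+4/a\le(\varepsilon/8)^2.$$

Put $R=\lfloor s/a^3\rfloor$, and let $k$ be the largest integer with $ka^k\le R$. Then $k\ge c_\varepsilon\log s$.

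Place independent standard Gaussians $\xi_x$ on $\{1,\dots,k\}\times\mathbf Z$, and let $T_0=\{1,\dots,k\}\times\{1,\dots,R\}$. Consider the lines meeting $T_0$ with slopes in $\{1,\dots,a^k\}$. There are at most $2Ra^k$ of them. Say that a line has color $i$ if all its $k$ Gaussian values have color $i$. Let $w_i\in\mathbf R^{T_0}$ be the sum of the indicators of the lines of color $i$, and put $u=\sum_i\zeta_iw_i/a$.

The $a^k$ lines through a point $x\in T_0$ are otherwise disjoint. Given $\xi_x$, the number of them having the color of $\xi_x$ is binomial with mean $a$. Hence

$$\mathbf E(\xi_x-u_x)^2\le\mathbf E(\xi-\hat\xi)^2+1/a.$$

Each color has at most $2R$ lines in expectation. So with probability at most $2aR/s\le2/a^2$, some color has more than $s$ lines. On that event, replace all $w_i$ by zero. By the Cauchy–Schwarz inequality, this adds at most $\sqrt6/a$ to the last bound.

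Take $q=\lfloor(d+1)/3\rfloor$ planes spanned by disjoint triples of vertices of a simplex in $\mathbf R^d$. Let $T$ consist of an affine copy of $T_0$ in each plane, and repeat the construction independently in each. An affine function can be prescribed separately on these planes. Thus choosing at most one line from each copy gives a section of $T$, and each color yields one $s$-pattern.

Let $N=|T|=qkR\ge c_\varepsilon sd\log s$, and let $\mathcal C$ be the set of linear combinations of $a$ $s$-patterns. For a standard Gaussian vector $\boldsymbol\xi\in\mathbf R^T$, we have shown that

$$\mathbf E\operatorname{dist}(\boldsymbol\xi,\mathcal C)\le\varepsilon\sqrt N/8.$$

(b) *A whole subspace.* We use the net argument from Milman's proof of Dvoretzky's theorem, with two standard estimates [4]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $l\le N/16$, all singular values of a standard Gaussian $N\times l$ matrix $\Gamma$ lie in $[\sqrt N/2,2\sqrt N]$, except with probability at most $2e^{-N/32}$.

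Take an $\varepsilon/8$-net of the unit sphere of $\mathbf R^l$ with at most $(24/\varepsilon)^l$ points. The probability that $\operatorname{dist}(\Gamma y,\mathcal C)>\varepsilon\sqrt N/4$ for some net point $y$ is at most $(24/\varepsilon)^le^{-\varepsilon^2N/128}$. For $l=\lfloor c_\varepsilon N\rfloor$ with $c_\varepsilon$ small and $s$ large, some $\Gamma$ avoids both exceptional events. Every unit vector $y$ then satisfies

$$\operatorname{dist}(\Gamma y,\mathcal C)\le\varepsilon\sqrt N/2\le\varepsilon\|\Gamma y\|.$$

Since $\mathcal C$ is a finite union of subspaces, $L=\Gamma\mathbf R^l$ has the required property. □

**Proof of Theorem 3.1.** Put $s=\lfloor m/(8a)\rfloor$. Take $T$ and $L$ from Lemma 3.2, and apply Lemma 3.1 with $n_0=m^4d$ and $J=[0,1]$. Let $K$ be the unit ball of $L$. Property (i) gives $\sigma_m(K)\le\varepsilon$.

If $\dim W<\dim L$, then some unit vector of $L$ is orthogonal to $W$, and (7) gives error at least $1/2$. This happens whenever $n<s\dim L$, which proves the first assertion.

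For the second, fix a sampling distribution and a group. Let $p_1,\dots,p_s$ be the probabilities of its sets, let $\bar p\le1/s\le1/2$ be their mean, and put $x=n\bar p$. Multinomial counts are negatively associated [9], so the probability that all these sets are hit is at most the product of the individual probabilities. By the arithmetic–geometric mean inequality and concavity, the group is complete with probability at most

$$\prod_i\big(1-(1-p_i)^n\big)\le\big(1-(1-\bar p)^n\big)^s\le(1-e^{-2x})^s\le\frac{Cx}{\log s}.$$

The last inequality is immediate when $x\ge\frac14\log s$. Otherwise it follows from $(1-e^{-2x})^s\le2x(1-s^{-1/2})^{s-1}$.

Over all groups, the values $x$ sum to at most $n/s$. Hence $\mathbf ED\le Cn/(s\log s)$. Error below $1/2$ requires $D\ge\dim L/(d+1)\ge c_\varepsilon s\log s$. By Markov's inequality, this has probability at most $C_\varepsilon n/(s\log s)^2$, which is at most $1/10$ in the stated range. □

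**Proof of Theorem 3.2.** For $j\ge1$, let $s_j=2^j$. In the Hilbert case, put $p=2$ and $k_j=2^j$. In the convex case, put $p=1$ and $k_j=\lceil2^{2rj/(2r-1)}\rceil$.

Apply Lemma 3.1 to any $k_j$ points, with $s=s_j$, $n_0=s_jk_j$ and pairwise disjoint intervals $J_j$. Let $\mu=\sum_j2^{-j}\mu_j$ be the mixture of the resulting measures. After extension by zero and rescaling, we have mutually orthogonal isometric copies $L_j$ of $\mathbf R^{k_j}$ in $L^2(\mu)$. Properties (i) and (ii) remain valid for each. Define

$$K=\Big\{\sum_j2^{-jr}u_j:\ u_j\in L_j,\ \sum_j\|u_j\|_{\ell^p}^p\le1\Big\}.$$

(a) *Tuned nodes.* Fix an integer $t\ge2$. Discard the blocks with $2^j>t$, at an error of at most $t^{-r}$. In every other block keep the $t$ entries of largest magnitude.

For $p=2$ this loses nothing. For $p=1$ it affects only blocks with $k_j>t$, and these satisfy $2^{-jr}\le t^{1/2-r}$. The loss in such a block is at most $2^{-jr}t^{-1/2}\|u_j\|_{\ell^1}$, so the total loss is at most $t^{-r}$.

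Round the remaining entries to $b=\lceil(r+1)\log_2t\rceil$ binary digits. This costs at most another $t^{-r}$. Each retained block is now a linear combination of $2b$ indicators of sets of size at most $t$. Since singletons are sections, each indicator is a sum of $\lceil t/s_j\rceil$ $s_j$-patterns. By (i), $O_r(t\log^2t)$ nodes achieve error $3t^{-r}$. Thus $\sigma_m(K)\le m^{-r+o(1)}$.

(b) *Fixed nodes.* Given $n$ nodes, take the least $j$ with $n\le s_jk_j/2$. The space $W\subset L_j$ in (7) has dimension at most $k_j/2$. The squared distances of the coordinate vectors from $W$ sum to $k_j-\dim W$, so one of these vectors has distance at least $1/\sqrt2$. Its multiple by $2^{-jr}$ lies in $K$. Therefore

$$\tau_n(K)\ge2^{-jr}/(2\sqrt2).$$

Since $2^{jr/\rho}\le s_jk_j\le C_rn$, this is at least $c_rn^{-\rho}$.

For the final assertion take $r=1/2$, $p=1$ and $k_j=2^{j^2}$. Step (a) is unchanged, because $2^{-jr}\le1=t^{1/2-r}$. In step (b), $j=O(1+\sqrt{\log n})$, which gives $\tau_n(K)\ge n^{-o(1)}$. □

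## 4. Conclusion

This paper gives a quantitative form of the principle of Huang and Chen [7]. On any Hilbert ball, $m$ tuned nodes can be replaced by $O(mP_m)$ fixed nodes, or by a logarithmic factor more random nodes, with an arbitrarily small relative loss of accuracy. For the standard node types, an exponential advantage of tuning over a well-chosen sampling distribution is therefore impossible on these classes. For ReLU and threshold nodes the bounds have the exact worst-case order, and on general convex classes Barron's exponent $1/2$ is the exact threshold above which a polynomial rate must survive.

The results concern approximation with least-squares output weights, and they do not bound the cost of finding the sampling density. The lower bounds use specially designed input densities. Whether the quadratic cost also occurs for uniform inputs remains open.
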